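# Complex Eigenvalues of Crypto-Real Hopping Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a particle hopping on a ring of $N$ sites with random positive amplitudes that differ in the two directions. Such "crypto-real" rings have been argued to have a real spectrum for large $N$. We show that this fails with positive probability, and we determine how. We assume that the logarithms of the products of opposite amplitudes are i.i.d., with an exponential moment and a density in $L^q$ for some $q>1$, and that the imaginary flux is of order $\sqrt N$. For odd $N$, the rescaled squares of the fluxes at which pairs of eigenvalues leave the real axis converge to a Poisson process. The complex eigenvalues lie asymptotically at vertices of a small regular polygon, whose number of vertices has an explicit law. When all the amplitudes are i.i.d., the probability of a real spectrum tends to $1/\sqrt2$, $1/2$ or $1/2+1/\pi$, according as $N$ is odd, $0$ mod $4$ or $2$ mod $4$.

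## 1. Introduction

In the work of Hatano and Nelson [1] on vortex depinning, an imaginary flux through a disordered ring drives eigenvalues off the real axis. Feinberg and Zee [2] examined several relatives of that problem. One of them is the pure hopping equation

$$E\psi_j=(H\psi)_j=s_j\psi_{j+1}+t_{j-1}\psi_{j-1},\qquad j\in\mathbb Z/N\mathbb Z, \tag{1}$$

with positive $s_j$ and $t_j$ drawn from a common distribution. On an open chain a gauge transformation makes $H$ Hermitian. They argued that closing a long chain is immaterial, so that the ring too has only real eigenvalues, and they named these models crypto-real.

A simple example shows that something is missing. Let $4$ divide $N$, and let $s_{\rm o},s_{\rm e},t_{\rm o},t_{\rm e}$ be the products of the amplitudes over the odd and the even bonds. Then

$$\det H=(s_{\rm o}-t_{\rm e})(t_{\rm o}-s_{\rm e}).$$

For i.i.d. amplitudes with a continuous distribution, this is negative with probability exactly $1/2$. In that case the real function $y\mapsto\det(iy-H)$ changes sign, and $H$ has a pair of imaginary eigenvalues, however large $N$ is. So how many eigenvalues of a crypto-real ring are not real, and where are they?

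Earlier work does not resolve this question. Goldsheid and Khoruzhenko [3] found the limiting eigenvalue distribution of such rings (see also [4]), but that distribution cannot detect finitely many eigenvalues. For site disorder, Goldsheid and Sodin [5] and Haeming [6] proved that eigenvalues are exactly real where the Lyapunov exponent exceeds the flux per site by a fixed margin. For (1) there is no such margin, because the exponent vanishes at Dyson's singularity $E=0$ [7,8]. The smallest levels of the Hermitian chain are known to be governed by Brownian extrema [9–11]. Related non-Hermitian studies concern thresholds in stochastic rings [12], the open chain [13], and the case of constant $s_jt_j$ [14].

To state our answer, we write

$$s_j=e^{x_j+y_j},\qquad t_j=e^{x_j-y_j},\qquad \Phi=\sum_{j=1}^N y_j .$$

The imaginary flux $\Phi$ cannot be gauged away. Throughout the paper we assume:

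**(A)** *The $x_j$ are i.i.d. with a fixed density $p$. We have $p\in L^q$ for some $q>1$, and $\langle e^{c|x_j|}\rangle<\infty$ for some $c>0$.*

Multiplying $H$ by a constant, we take $\langle x_j\rangle=0$. We put $\sigma^2=\langle x_j^2\rangle$ and $L=\sigma\sqrt N$. Limits are taken with $N$ mod $4$ fixed. The index $k$ always runs over the non-negative integers with the parity of $N$, the smallest being $k_0\in\{0,1\}$. With $G_1,G_2,\dots$ independent standard Gaussians, define

$$\chi_n=\sqrt{G_1^2+\dots+G_n^2},\qquad K(v)=\min\{k:\chi_{k+1}>v\}. \tag{2}$$

For given $x_j$ there are thresholds $\Phi_1\le\Phi_2\le\cdots$ such that $H$ has exactly $2\,\#\{m:\Phi_m<|\Phi|\}$ non-real eigenvalues.

**Result I.** *Under (A), the sequence $(\Phi_m/L)_{m\ge1}$ converges in finite-dimensional distributions to*

$$\begin{array}{ll}(\chi_2,\chi_4,\chi_6,\dots)& N\text{ odd},\\ (\chi_1,\chi_5,\chi_5,\chi_9,\chi_9,\dots)& N\equiv0 \bmod 4,\\ (\chi_3,\chi_3,\chi_7,\chi_7,\dots)& N\equiv2\bmod 4.\end{array}$$

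*In particular, for odd $N$ the points $\Phi_m^2/2L^2$ converge to a Poisson process of unit rate.*

We consider two kinds of flux.

* **Applied flux.** Here $\Phi$ is deterministic and $|\Phi|/L\to g<\infty$.
* **Random flux.** Here the pairs $(x_j,y_j)$ are i.i.d., with $\langle y_j\rangle=0$ and $0<\tau^2=\langle y_j^2\rangle<\infty$. We put $\tan\alpha=\tau/\sigma$ and $g=|G_0|\tan\alpha$, where $G_0$ is one more independent standard Gaussian.

**Result II.** *Under (A), with either kind of flux, there are random integers $K_N$ converging in law to $K(g)$ with the following properties. With probability tending to one, all eigenvalues other than the $K_N$ of smallest modulus are real. When $K_N\ge1$, these $K_N$ eigenvalues are $r_N(\omega+o(1))$, where $\omega$ runs over the roots of*

$$\omega^{K_N}=(-1)^{(N-K_N)/2}, \tag{3}$$

*and each is real exactly when its $\omega$ is. On this event, jointly in law with $K_N$,*

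$$-\frac{\log r_N}{L}\longrightarrow\int_g^\infty\frac{dv}{K(v)}. \tag{4}$$

Thus the center of the spectrum looks like that of the "one way" ring of [2], with a random number $K$ of sites. These sites can be seen in the wave functions. Let $\psi$ and $\phi$ be right and left eigenvectors, normalized by $\sum_j\phi_j^*\psi_j=1$.

**Result III.** *In the setting of Result II, for each of the $K_N$ central eigenvalues, the measure $\sum_j\phi_j^*\psi_j\,\delta_{j/N}$ on $\mathbb R/\mathbb Z$ converges weakly, jointly in law, to the uniform measure on $K(g)$ distinct random points. The points are the same for all these eigenvalues.*

Section 2 maps the problem onto a random walk, and Section 3 solves the resulting Brownian problem. Sections 4 and 5 prove Results I and II. Section 6 proves Result III, and Section 7 works out examples. Two estimates are deferred to the Appendix. Below, "with high probability" means with probability tending to one, and $c,C$ denote positive constants that may change from line to line.

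## 2. Dimers and their mapping onto a random walk

Let bond $j$ join sites $j$ and $j+1$, and put $a_j=e^{x_j}$. A *matching* is a set of disjoint bonds, or dimers, and the sites it leaves uncovered are *monomers* [15]. Set $\epsilon_j=1$ if bond $j$ is in the matching and $\epsilon_j=-1$ otherwise.

The permutations that contribute to $\det(E-H)$ are the matchings and the two cycles around the ring. Therefore

$$\det(E-H)=\Big(\prod_j a_j\Big)\big[D(E)-2\cosh\Phi\big], \tag{5}$$

$$D(E)=\sum_k(-1)^{(N-k)/2}Z_kE^k,\qquad Z_k=\sum_{\substack{\text{matchings with}\\ k\text{ monomers}}}e^{\sum_j\epsilon_jx_j}. \tag{6}$$

For imaginary $y_j$ the matrix $H$ is Hermitian, so $D-v$ has only real roots whenever $-2\le v\le2$. Hence $D$ has no critical value in $(-2,2)$, since a multiple root would split into non-real roots for some nearby $v$. In particular the zeros of $D$ are real and simple, and each gap between consecutive zeros contains exactly one critical point.

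Label the positive zeros $\mu_{k_0}<\mu_{k_0+2}<\dots<\mu_{N-2}$, so that $(-\mu_k,\mu_k)$ contains $k$ zeros. With $\mu_{k_0-2}=0$, define

$$M_k=\max_{\mu_{k-2}\le E\le\mu_k}|D(E)|\ \ge 2 .$$

The sign of $D$ on this interval is $(-1)^{(N-k)/2}$. Counting the real solutions of $D=2\cosh\Phi$ gives

$$\#\{\text{non-real eigenvalues}\}=2\,\#\{\text{gaps on which }0<D<2\cosh\Phi\}. \tag{7}$$

The thresholds are therefore the numbers ${\rm arccosh}(M_k/2)$, with the following multiplicities. For odd $N$ the function $D$ is odd, and each $k$ occurs once. For even $N$ only $k\equiv N \bmod 4$ occurs, twice if $k>0$ and once if $k=0$.

Now introduce the walk $S_j=\sum_{i\le j}(-1)^ix_i$, and let $f_N$ interpolate linearly between the values $f_N(j/N)=S_j/L$. To a matching we associate the step function $\eta$ equal to $(-1)^j\epsilon_j$ on $((j-1)/N,j/N)$. The weight of the matching is then $\exp(L\int\eta\,df_N)$. For $2\le j\le N$, the function $\eta$ jumps at $(j-1)/N$ exactly when site $j$ is a monomer.

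This leads us to define, for continuous $f$ on $[0,1]$,

$$V_k(f)=\max\Big\{\int_0^1\eta\,df:\ \eta=\pm1\text{ with at most }k\text{ jumps}\Big\}. \tag{8}$$

Each integral is a signed sum of at most $k+1$ increments. So $V_k$ is Lipschitz in the uniform norm, with constant $2k+2$.

By Donsker's theorem, applied to pairs of steps, $f_N$ converges in law to a standard Brownian motion $B$. For random flux, $x_{2i}-x_{2i-1}$ and $y_{2i}+y_{2i-1}$ are uncorrelated. Thus for either kind of flux $(f_N,|\Phi|/L)\to(B,g)$, with $g$ independent of $B$. By Skorokhod's representation theorem we take this convergence to be almost sure.

We claim that for each fixed $k$

$$L^{-1}\log Z_k\longrightarrow V_k(B). \tag{9}$$

The upper bound holds because $Z_k$ has at most $2N^k$ terms.

For the lower bound, describe a maximizer for $B$ by its initial sign and by jump points $0\le\theta_1\le\dots\le\theta_k\le1$, placing unused jumps at $1$. Choose sites $2\le j_1<\dots<j_k\le N$ of alternating parity with $j_i/N\to\theta_i$. The arcs between these sites contain even numbers of sites. This includes the arc through site $1$, because $k\equiv N\bmod 2$. So the $j_i$ are the monomers of a matching, and the parity of $j_1$ can be chosen to give the required initial sign. (For $k=0$ use one of the two perfect matchings.) This single term proves the lower bound.

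## 3. An exactly solvable landscape

The quantities we shall need are the slopes and intercepts of the chords of $k\mapsto V_k$:

$$h_k=\tfrac12(V_{k+2}-V_k),\qquad g_k=V_k-kh_k . \tag{10}$$

They satisfy

$$g_{k-2}=V_k-kh_{k-2},\qquad g_k-g_{k-2}=k(h_{k-2}-h_k). \tag{11}$$

In this section we prove that, for Brownian motion,

$$(g_k)_{k=k_0,k_0+2,\dots}\ \overset{\rm law}{=}\ (\chi_{k+1})_{k=k_0,k_0+2,\dots}. \tag{12}$$

Since the $V_k$ are continuous, we may use any convenient approximation to $B$. We take the zigzag $f$ with increments $(-1)^j\zeta_j$ on $n$ equal intervals, where $n\equiv k_0\bmod2$ and the $\zeta_j$ are independent exponentials of mean one.

The decimation used below is that of Ma, Dasgupta and Hu [16]. Its exponential fixed point on the infinite line is due to Fisher [17] and, in Brownian language, to Neveu and Pitman [18]; see also [19]. We shall follow it exactly on a finite ring.

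For a zigzag, the jumps in (8) can be moved to the break points without loss. Write $\eta=(-1)^j\epsilon_j$ on the $j$-th interval, now with arbitrary signs $\epsilon_j$. Call $j\in\mathbb Z/n\mathbb Z$ a *defect* if $\epsilon_j=\epsilon_{j+1}$, and let $d(\epsilon)$ be the number of defects. This number has the parity of $n$, and it exceeds the number of jumps of $\eta$ by $0$ or $1$. Hence $V_k=\max\{\sum\epsilon_j\zeta_j:d(\epsilon)\le k\}$, and for $h\ge0$

$$Y(h):=\max_\epsilon\Big[\sum_j\epsilon_j\zeta_j-h\,d(\epsilon)\Big]=\max_{k\le n}\,[V_k-kh]. \tag{13}$$

(This is a circular version of the truncated variation [20].)

Let $\zeta_i$ be the smallest entry. For $h\le\zeta_i$ the choice $\epsilon\equiv1$ is optimal, because each minus sign costs at least $2\zeta_i$ and removes at most two defects. So in this range $Y(h)=\sum\zeta_j-nh$.

For $h\ge\zeta_i$ and $n\ge3$, we may restrict the maximum to patterns with $\epsilon_{i-1}=-\epsilon_i=\epsilon_{i+1}$. Up to reflection there are two other cases.

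* If $\epsilon_{i-1}=\epsilon_i=\epsilon_{i+1}$, flip $\epsilon_i$. This costs at most $2\zeta_i$ and gains $2h$.
* If $\epsilon_{i-1}=\epsilon_i=-\epsilon_{i+1}$, flip $\epsilon_{i-1}$ when $\epsilon_i=-1$, and flip both $\epsilon_i$ and $\epsilon_{i+1}$ when $\epsilon_i=1$. The sum increases by $2\zeta_{i-1}$ or by $2(\zeta_{i+1}-\zeta_i)$. One defect is removed and at most one is created.

So for $h\ge\zeta_i$ the function $Y$ is unchanged by the replacement

$$(\zeta_{i-1},\zeta_i,\zeta_{i+1})\ \longrightarrow\ \zeta_{i-1}-\zeta_i+\zeta_{i+1}. \tag{14}$$

For $n=2$ and $h\ge\zeta_i$ we have directly $Y(h)=|\zeta_1-\zeta_2|$.

Iterating (14) gives cyclic sequences $\zeta^{(k)}$ of lengths $k=n,n-2,\dots$, whose minima almost surely increase strictly. Thus $Y$ has slope $-k$ on an interval of positive length for every $k\le n$. Comparison with (13) gives

$$V_k=\sum_j\zeta^{(k)}_j,\qquad h_{k-2}=\min_j\zeta_j^{(k)},\qquad g_k=\sum_j\big(\zeta_j^{(k)}-h_k\big).$$

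Here $h_n=0$, and in the even case the last value is $g_0=V_0=|\zeta^{(2)}_1-\zeta^{(2)}_2|$.

So $g_k$ is the sum of the *excess vector* $\zeta^{(k)}-h_k$. One step of (14) acts on this vector by subtracting its minimum from all entries, deleting the resulting zero, and adding together the two neighbors of the zero. The rule is homogeneous and commutes with rotations of the ring. We may therefore apply an independent uniform rotation after each step.

We now show by induction that the excess vector divided by $g_k$ is uniform on the simplex, and independent of $g_n,\dots,g_k$. This is true for $k=n$.

To perform one step, represent a uniform point of the simplex by $k$ independent exponentials divided by their sum. By lack of memory, $k$ times their minimum and the $k-1$ remainders (listed cyclically from the position of the minimum) are again $k$ independent exponentials. It follows that

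$${\rm Prob}(g_{k-2}/g_k\le\rho)=\rho^{k-1},\qquad0\le\rho\le1, \tag{15}$$

and that the normalized remainders are uniform and independent of this ratio.

For $k\ge3$, adding the first and last remainders gives a point $(w_1,\dots,w_{k-2})$ of the smaller simplex, with density proportional to $w_1$. After the random rotation the density is proportional to $w_1+\dots+w_{k-2}=1$. This completes the induction.

Hence the ratios (15) are independent of one another and of $g_n=\sum\zeta_j$. The ratios $\chi_{k-1}/\chi_{k+1}$, for $k\le n$, have the same distributions (15), and are independent of one another and of $\chi_{n+1}$. Taking the $\chi$'s independent of $g_n$, we conclude that

$$\Big(\frac{g_k}{\sqrt n}\Big)_{k\le n}\overset{\rm law}{=}\Big(\chi_{k+1}\,\frac{g_n}{\sqrt n\,\chi_{n+1}}\Big)_{k\le n}.$$

As $n\to\infty$ the last fraction tends to $1$, while $f/\sqrt n$ converges in law to $B$. This proves (12).

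From now on $V_k$, $h_k$ and $g_k$ refer to $B$, and we identify $\chi_{k+1}$ with $g_k$. The $g_k$ increase strictly to infinity, so by (11) the $h_k$ decrease strictly. Approximating $B$ uniformly by piecewise linear functions shows that $V_k/k\to0$. Hence $h_k\downarrow0$, and

$$h_k=\sum_{k'>k}\frac{g_{k'}-g_{k'-2}}{k'}>0. \tag{16}$$

## 4. The emergence of the polygon

Put $A_k=Z_{k_0}\prod_{i<k}\mu_i^{-2}$, the product running over the labels of the positive zeros. For every $k$ we have the exact factorization

$$D(E)=(-1)^{(N-k)/2}A_k\,E^{k_0}\prod_{i<k}(E^2-\mu_i^2)\prod_{i\ge k}\Big(1-\frac{E^2}{\mu_i^2}\Big). \tag{17}$$

The ratio $Z_k/Z_{k_0}$ is an elementary symmetric function of the $\mu_i^{-2}$, and $A_k/Z_{k_0}$ is its largest term. Thus $A_k\le Z_k\le N^kA_k$. Since $\mu_k^2=A_k/A_{k+2}$, (9) gives

$$L^{-1}\log A_k\to V_k,\qquad L^{-1}\log\mu_k\to-h_k. \tag{18}$$

The first zeros are therefore separated by factors exponentially large in $\sqrt N$.

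From (17) we have $M_k\le A_k\mu_k^k$. On the other hand, for small fixed $\delta>0$ and $E=\mu_ke^{-\delta L}$, (17) and (18) give $|D(E)|=A_kE^k(1+o(1))$. Letting $\delta\to0$, we find

$$L^{-1}\log M_k\longrightarrow V_k-kh_k=g_k. \tag{19}$$

Let $K=K(g)$, and let $K_N$ be the smallest $k$ with $M_k\ge2\cosh\Phi$ (or $N$ if there is none). Almost surely $g$ differs from all the $g_k$, so (19) shows that $K_N=K$ for large $N$.

Suppose that $K\ge1$, and define $r_N$ by $A_Kr_N^K=2\cosh\Phi$. Then

$$-\frac{\log r_N}{L}\longrightarrow\frac{V_K-g}{K}=h_K+\frac{g_K-g}{K}.$$

By (16), this is the integral in (4). It is strictly larger than $h_K$. If $K\ge2$, it is also strictly smaller than $h_{K-2}$, by (11) and $g>g_{K-2}$.

Thus both $\mu_{K-2}/r_N$ and $r_N/\mu_K$ are exponentially small in $\sqrt N$. By (17),

$$\frac{D(r_N\omega)}{2\cosh\Phi}\longrightarrow(-1)^{(N-K)/2}\,\omega^K$$

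uniformly on compact sets of the complex $\omega$ plane.

By Hurwitz's theorem, exactly one eigenvalue of $H/r_N$ converges to each root of (3), and all the others go to infinity. Since $H$ is real, the eigenvalue near a real root is real. We have found the polygon.

## 5. The rest of the spectrum

So far we control $M_k$ only for fixed $k$. A single small $M_k$ elsewhere in the band would produce more complex eigenvalues. We now exclude this by showing that, with high probability,

$$\log M_{k'}\ge\min\big(N^{0.55},\ \log M_k-N^{2/5}\big)\qquad\text{for all }k<k'\le N-2. \tag{20}$$

As in [5,6], we combine level spacing with growth of transfer matrices. Here, however, we must reach energies as small as $e^{-C\sqrt N}$. Write $E=e^{-u}$. The Appendix proves two facts.

**(a)** *For each $u$ with $|u|\le N^{1/5}$, ${\rm Prob}\big(\log|D(e^{-u})|<N^{0.55}\big)\le Ce^{-cN^{1/5}}$.*

**(b)** *For some constant $b$, with high probability the logarithms of any two positive zeros of $D$ differ by at least $N^{-b}$.*

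In addition, Bernstein's inequality gives, with high probability,

$$|S_j-S_i|\le\ell\sqrt{j-i}\quad\text{for all }0\le i<j\le N,\qquad\ell=(\log N)^2. \tag{21}$$

In particular $a_j\le e^\ell$ for all $j$. The zeros of $D$ are the eigenvalues of the Hermitian ring with $\Phi=i\pi/2$, so they are then at most $2e^\ell$.

By (b), each gap $(\mu_{k'-2},\mu_{k'})$ with $k'>k_0$ contains a *test energy* $E=e^{-u}$, with $u\in N^{-b-1}\mathbb Z$ and $|\log(E/\mu)|\ge N^{-b-1}$ for every positive zero $\mu$. All test energies have $u\ge-N^{1/5}$. By (a) and a union bound over the grid, (20) holds for all gaps whose test energy has $u\le N^{1/5}$.

For smaller energies we compare with the imaginary axis, where the terms of (6) do not cancel. Define

$$F(u)=\log|D(ie^{-u})|=\log\sum_kZ_ke^{-ku},\qquad \nu(u)=-F'(u)=k_0+\sum_{\mu>0}\frac{2E^2}{E^2+\mu^2}.$$

Both functions decrease in $u$. At a test energy,

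$$\log|D(E)|=F(u)-\sum_{\mu>0}\log\frac{E^2+\mu^2}{|E^2-\mu^2|}\ \ge\ F(u)-C\,\nu(u)\log N. \tag{22}$$

Indeed, if $\mu\le2E$, the summand equals $\log\coth|\log(E/\mu)|\le\log(1+N^{b+1})$, while $E^2/(E^2+\mu^2)\ge1/5$. If $\mu>2E$, the summand is at most $4E^2/(E^2+\mu^2)$.

To bound $F$ from below, start from the matching $\epsilon_j=(-1)^j$. It has weight $e^{S_N}$ and $k_0$ monomers. Let $R=2\lfloor N^{2/3}\rfloor$, and consider the blocks of bonds $mR+2,\dots,(m+1)R$ for $0\le m<\lfloor N/R\rfloor$.

Reversing $\epsilon$ on any collection of blocks gives another matching. Each reversed block adds two monomers and multiplies the weight by $e^{2\xi_m}$, where $\xi_m=S_{mR+1}-S_{(m+1)R}$. Hence, for $u\ge0$,

$$F(u)\ge S_N-u+2\sum_m(\xi_m-u)^+.$$

The $\xi_m$ are i.i.d., and by the central limit theorem each exceeds $2N^{1/3}$ with probability at least $c$. There are about $N^{1/3}/2$ of them. So with high probability

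$$F(N^{1/3})\ge cN^{2/3}. \tag{23}$$

To bound $\nu$ from above, note that (21) and the Cauchy–Schwarz inequality give $Z_k\le2N^k\exp(\ell\sqrt{(k+1)N})$. For $2\log N\le u\le\sqrt N$ it follows that

$$Z_ke^{-ku}\le2\exp\Big(\frac u2+\frac{\ell^2N}{2u}\Big),$$

and so $F(u)\le\ell^2N/u$ for large $N$. For $N^{1/5}\le u\le N^{1/3}$ we have $F(u)>0$ by (23). Since $\nu$ decreases,

$$\nu(u)\le\frac{F(u/2)-F(u)}{u/2}\le\frac{4\ell^2N}{u^2}. \tag{24}$$

Two ranges of test energies remain.

* If $N^{1/5}\le u\le N^{1/3}$, then (22)–(24) give $\log|D(E)|\ge cN^{2/3}-C\ell^3N^{3/5}\ge N^{0.55}$.
* If $u\ge N^{1/3}$, then $\nu(u)\le4\ell^2N^{1/3}$, so the loss in (22) is at most $N^{2/5}$. Moreover $E\ge\mu_k$ for every $k<k'$, so $F(u)\ge\log\sum_iZ_i\mu_k^i\ge\log M_k$.

This proves (20).

Together with (19), it shows that for each fixed $k$

$$L^{-1}\min_{k'\ge k}\log M_{k'}\to g_k\quad\text{in probability}.$$

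So, with high probability, any fixed number of the smallest $M$'s are $M_{k_0},M_{k_0+2},\dots$, in this order. Result I now follows from (12), (19) and the multiplicities listed after (7).

It also follows that, with high probability, $M_k<2\cosh\Phi$ exactly when $k<K$. If $K=0$, the spectrum is real by (7). If $K\ge1$, the gaps concerned are the $K-1$ gaps between the $K$ central zeros. Their signs alternate, and the rightmost has sign $-(-1)^{(N-K)/2}$.

By (7), the number of non-real eigenvalues is then $K-1$ for odd $K$. For even $K$ it is $K-2$ or $K$, according as $(N-K)/2$ is even or odd. In each case this is the number of non-real roots of (3). The polygon therefore accounts for all the non-real eigenvalues, and Result II is proved.

## 6. The wave functions

Let $K\ge1$, and let $E$ be one of the $K$ central eigenvalues. It is simple, so $\phi_j^*\psi_j$ is the residue at $E$ of the $j$-th diagonal entry of the resolvent. By Cramer's rule,

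$$\phi_j^*\psi_j=\frac{\sum_{\text{matchings with a monomer at }j}\mathcal W}{\sum_{\text{all matchings}}k\,\mathcal W},\qquad\mathcal W=(-1)^{(N-k)/2}E^ke^{\sum_i\epsilon_ix_i}, \tag{25}$$

where $k$ is the number of monomers.

Give the matchings probabilities proportional to $|\mathcal W|$. The identity $\sum_kZ_kz^k=Z_{k_0}z^{k_0}\prod_{\mu>0}(1+z^2/\mu^2)$ shows that $(k-k_0)/2$ is distributed as a sum of independent Bernoulli variables with means $|E|^2/(|E|^2+\mu^2)$. By Section 4, the first $(K-k_0)/2$ of these means are exponentially close to $1$, and the others are exponentially close to $0$.

So the mean of $|k-K|$ tends to zero, and hence so does the mean of $k\,1_{k\ne K}$. All matchings with $k=K$ have the same phase in (25). Up to errors whose absolute values sum to $o(1)$, we conclude that $K\phi_j^*\psi_j$ is the probability of a monomer at $j$ in the ensemble $Z_K$.

This ensemble has at most $N^K$ members, with weights $\exp(L\int\eta\,df_N)$. By (9), it concentrates on matchings with $\int\eta\,dB\ge V_K-o(1)$. By compactness, their rescaled monomer positions approach the set of tuples $0\le\theta_1\le\dots\le\theta_K\le1$ that attain $V_K$.

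We now use Lemma 2.6 of Kim and Pollard [21]. It states that a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have non-zero variance, almost surely does not attain its supremum twice. Apply it to $\eta\mapsto\int\eta\,dB$ on the sign functions with at most $k$ jumps, with the $L^2$ metric. It shows that the maximizing $\eta$ is unique, for every $k$.

For $k=K$ this $\eta$ has at least $K-1$ jumps in $(0,1)$, because $V_K>V_{K-2}$ when $K\ge2$. If it has $K$ jumps, they are the $\theta_i$. If it has $K-1$, the remaining $\theta_i$ is $0$ or $1$, and these are the same point of the circle. In both cases the monomers converge to $K$ distinct points determined by $B$ and $K$. This proves Result III.

In particular, the participation ratio $1/(N\sum_j|\phi_j^*\psi_j|^2)$ proposed in [2] tends to zero for these states, including those with complex energies.

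## 7. The probability of a real spectrum

Let $k\ge1$ and $\chi_0=0$. Given $g$, the event $K=k$ is $\chi_{k-1}\le g<\chi_{k+1}$. The recursion for the incomplete gamma function gives

$${\rm Prob}(K=k\mid g)=e^{-g^2/2}\,\frac{(g^2/2)^{(k-1)/2}}{\Gamma\big(\frac{k+1}2\big)}. \tag{26}$$

For odd $N$ and applied flux, the number of complex conjugate pairs is thus asymptotically Poisson with mean $g^2/2$.

For random flux we average (26) over $g=|G_0|\tan\alpha$, and obtain

$${\rm Prob}(K=k)=\frac{\Gamma(k/2)}{\sqrt\pi\;\Gamma\big(\frac{k+1}2\big)}\,\cos\alpha\,\sin^{k-1}\alpha,\qquad k\ge1. \tag{27}$$

For even $N$ we also have ${\rm Prob}(K=0)={\rm Prob}(|G_1|>g)=1-2\alpha/\pi$.

The spectrum is real when $K\le1$, and also when $K=2$ and $N\equiv2\bmod4$. Under (A), with random flux, we therefore have

$${\rm Prob}(\text{real spectrum})\longrightarrow\begin{cases}\cos\alpha,&N\text{ odd},\\ 1-2\alpha/\pi,&N\equiv0\bmod4,\\ 1-(2\alpha-\sin2\alpha)/\pi,&N\equiv2\bmod4.\end{cases} \tag{28}$$

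Our first example is the original crypto-real ring, in which all the $s_j$ and $t_j$ are i.i.d. Assumption (A) holds, for instance, for a flat distribution on any bounded interval in $[0,\infty)$, and for gamma and log-normal distributions. Here $\tau=\sigma$, so $\alpha=\pi/4$ whatever the distribution, and the three limits are

$$\frac1{\sqrt2},\qquad\frac12,\qquad\frac12+\frac1\pi .$$

The middle value shows that, when $4$ divides $N$, the sign of $\det H$ asymptotically decides whether the spectrum is real. For odd $N$, the probability of exactly $m$ complex conjugate pairs tends to

$$\frac1{\sqrt2}\binom{2m}{m}8^{-m}.$$

Our second example, also from [2], is $s_j=1+T_j$ and $t_j=1-T_j$. Take the $T_j$ flat on $(-1,1)$. The density of $x_j$ has an inverse square root singularity and an exponential tail, so (A) holds with any $1<q<2$. One finds $\tau^2=\pi^2/12$ and $\sigma^2=1-\pi^2/12$. An odd ring thus has a real spectrum with limiting probability $\sqrt{1-\pi^2/12}\approx0.42$.

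## 8. Conclusion

Closing a crypto-real chain into a ring traps an imaginary flux of order $\sqrt N$. Under assumption (A), this flux is too weak to make the bulk of the spectrum complex. It is, however, of exactly the size needed to compete with the first few levels at Dyson's singularity. Those levels arrange themselves into a regular polygon, and the thresholds at which the polygon grows are the lengths of nested Gaussian vectors. For random flux, the law of the number of vertices depends on the disorder only through $\tau/\sigma$.

Several questions remain open. Sections 2–4 used only a finite non-zero variance of $x_j$, while the density and the exponential moment were needed to keep the rest of the spectrum real. Does (28) hold for amplitudes taking finitely many values, provided $\sigma>0$? How far beyond the scale $\sqrt N$ does the Poisson law of the thresholds persist? And does the polygon survive when the amplitudes have random phases as well as random moduli?

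## Appendix: Transfer matrices and level spacings

**Proof of (a).** We use a quantitative form of the method of Kunz and Souillard [22,23], with an uncertainty principle in the spirit of [24]. Let

$$W=\begin{pmatrix}E&-1\\1&0\end{pmatrix},\qquad\Lambda_j=\begin{pmatrix}a_j^{-1}&0\\0&a_j\end{pmatrix},\qquad P_n=\Lambda_nW\cdots\Lambda_1W.$$

Expanding the trace reproduces (6), so $D(E)={\rm tr}\,P_N$.

For $X\in SL_2(\mathbb R)$, define a unitary operator on $L^2(\mathbb R)$ by

$$(U_Xf)(\Delta)=\frac1{|X_{11}+X_{12}\Delta|}\,f\Big(\frac{X_{21}+X_{22}\Delta}{X_{11}+X_{12}\Delta}\Big).$$

Then $U_{XX'}=U_{X'}U_X$. The function $f_*=(1+\Delta^2)^{-1/2}$ satisfies $U_Xf_*\ge f_*/\|X\|$ pointwise. With $U=U_W$ and $Q=\langle U_{\Lambda_j}\rangle$, independence therefore gives

$$\big\langle\|P_n\|^{-1}\big\rangle\le\|(UQ)^n\|. \tag{A.1}$$

Put $w=|u|+\log4$ and $J=\{e^{-w}\le|\Delta|\le e^w\}$. The operator $U$ is associated with the map $m(\Delta)=1/(E-\Delta)$.

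If $|\Delta|<e^{-w}$, then $|\Delta|<E/4$, and so $m(\Delta)\in J$. If $|\Delta|>e^w$, then $|m(\Delta)|<1$, and so $m(\Delta)$ or $m^2(\Delta)$ lies in $J$. Thus every orbit meets $J$ within any three consecutive steps. It follows that $J$, $m(J)$ and $m^2(J)$ cover the line up to a finite set, and hence

$$\sum_{i=0}^2\|1_JU^if\|^2\ge\|f\|^2. \tag{A.2}$$

In terms of the two functions $e^{z/2}f(\pm e^z)$, the operator $U_{\Lambda_j}$ is translation by $2x_j$, and $J$ is the interval $|z|\le w$. So $Q$ is the Fourier multiplier $\hat p(\xi)=\langle e^{2i\xi x_j}\rangle$. By (A),

$$1-|\hat p(\xi)|^2\ge c\min(\xi^2,1),\qquad|1-\hat p(\xi)|^2\le C\min(\xi^2,1).$$

With $\mathcal E(f)=\|f\|^2-\|Qf\|^2$, we obtain

$$\|f-Qf\|\le C\,\mathcal E(f)^{1/2},\qquad\|1_Jf\|\le\tfrac1{10}\|f\|+Cw\,\mathcal E(f)^{1/2}. \tag{A.3}$$

For the second bound, split $f$ at frequency $1/(100w)$. By Cauchy–Schwarz, the squared modulus of the low-frequency part is at most $\|f\|^2/(100\pi w)$ at each $z$. The norm of the high-frequency part is at most $Cw\,\mathcal E(f)^{1/2}$.

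Suppose that $\|f\|=1$ and $\|(UQ)^3f\|^2\ge1-\kappa/w^2$. Then $\mathcal E((UQ)^if)\le\kappa/w^2$ for $i=0,1,2$. By (A.3), $\|1_JU^if\|\le\frac1{10}+C\sqrt\kappa$ for these $i$. For a small enough constant $\kappa$ this contradicts (A.2). Hence

$$\|(UQ)^3\|^2\le1-\kappa/w^2.$$

For $|u|\le N^{1/5}$, (A.1) and Markov's inequality now give $\|P_{N-3}\|\ge e^{cN^{3/5}}$, except with probability $Ce^{-cN^{3/5}}$.

It remains to pass from the norm to the trace. Condition on $P'=WP_{N-3}$. Then

$$D(E)=\sum_{i,j,l=1}^2(\Lambda_N)_{ii}(\Lambda_{N-1})_{jj}(\Lambda_{N-2})_{ll}\;W_{ij}W_{jl}P'_{li}$$

is a combination of the eight monomials $a_N^{\pm1}a_{N-1}^{\pm1}a_{N-2}^{\pm1}$. We have $|W_{i1}W_{1l}|\ge e^{-2|u|}$ and $\|W^{-1}\|\le2e^{|u|}$. So some coefficient has modulus at least $e^{-3|u|}\|P_{N-3}\|/4$.

For real $c_\pm$, not both zero, and $0<\delta\le1/4$, we have

$${\rm Prob}\big(|c_+e^{x_j}+c_-e^{-x_j}|\le\delta\max|c_\pm|\big)\le C\delta^c. \tag{A.4}$$

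Indeed, on this event either $e^{-|x_j|}\le\sqrt\delta$, or $x_j$ lies in a fixed interval of length $C\sqrt\delta$. The first possibility is controlled by the exponential moment, and the second by Hölder's inequality.

Apply (A.4) successively to the three variables, with $\delta=e^{-N^{1/5}}$. Except with probability $Ce^{-cN^{1/5}}$, we get $\log|D(E)|\ge cN^{3/5}-CN^{1/5}$. This proves (a).

**Proof of (b).** We adapt to bond disorder the proof by Combes, Germinet and Klein [25] of Minami's estimate [26].

The zeros of $D$ are the eigenvalues of the Hermitian ring $H_*$ with $y_j=i\pi/2N$. For an interval $I\subset(0,\infty)$ of logarithmic length $\delta$, let $n_I(X)$ be the number of eigenvalues of $X$ in $I$. Let $X^{(j)}$ be $X$ with row and column $j$ deleted.

Let $X$ be Hermitian with zero diagonal, and let $X_z$ be $X$ with row and column $j$ multiplied by $e^z$. Along an analytic eigenvalue branch $\lambda(z)$ with normalized eigenvector $\psi$, first order perturbation theory gives $\lambda'=2\lambda|\psi_j|^2$.

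If $\lambda>0$ is not an eigenvalue of $X^{(j)}$, the Schur complement formula turns the eigenvalue equation into $\lambda=e^{2z}\gamma(\lambda)$, with $\gamma$ independent of $z$. So $\lambda$ is an eigenvalue of $X_z$ for at most one $z$, and it is then simple. Changing variables from $z$ to $\lambda$ gives

$$\int dz\;[1_I(X_z)]_{jj}\le\int_I\frac{d\lambda}{2\lambda}=\frac\delta2. \tag{A.5}$$

Let $\beta=2/(q-1)$, and restrict $p$ to the set where $p\le N^\beta$ and $|x|\le N$. By (A) this removes mass $O(N^{-2})$ per bond, and so changes probabilities by $O(1/N)$. Averages below refer to the restricted measure.

Write $(x_{j-1},x_j)=(z+v,z-v)$, so that $|v|\le N$. By (A.5), the integral of $[1_I(H_*)]_{jj}$ over these two bonds is at most $2N^{2\beta+1}\delta$, whatever the other bonds are. The same bound holds at every site of the open chain $H_*^{(j)}$; at its ends we integrate over a single bond. Summing over sites, $\langle n_I(H_*^{(j)})\rangle\le2N^{2\beta+2}\delta$.

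By interlacing, $n_I(H_*)-1\le n_I(H_*^{(j)})$ for every $j$. The matrix $H_*^{(j)}$ does not involve $x_{j-1}$ or $x_j$. Hence

$$\big\langle n_I(H_*)\,(n_I(H_*)-1)\big\rangle\le\sum_j\big\langle[1_I(H_*)]_{jj}\;n_I(H_*^{(j)})\big\rangle\le4N^{4\beta+4}\delta^2. \tag{A.6}$$

By (18) and (21), with high probability all positive zeros lie in $[e^{-N},e^N]$. Cover this range by $O(N/\delta)$ intervals of logarithmic length $\delta=2N^{-b}$, so that any two points at logarithmic distance less than $N^{-b}$ share an interval. By (A.6), the probability that some interval contains two zeros is $O(N^{4\beta+5-b})$. Taking $b=4\beta+6$ proves (b).
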